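# Multi-Robot Multitask Coverage of Drifting Gaussian Process Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot team that services several tasks must learn where each task is in demand, and it must keep learning if the demand moves. Wei, McDonald, and Srivastava proved an $O(T^{2/3}\log^3T)$ bound on the expected multitask coverage regret when the demand is fixed in time and has a squared exponential Gaussian prior. We remove both restrictions and lower the exponent. For any spatial and inter-task covariance, and for demands that drift with coherence time $\tau$, we give a federated algorithm with regret $O(T^{1/3}+T\tau^{-2/3})$. A second algorithm attains this rate up to a factor $(\log T)^{3/2}$ without knowing $\tau$, or whether the demand drifts at all. On a broad class of instances we prove a matching lower bound for every Matérn temporal kernel. We also show that not knowing $\tau$ costs a factor of at least order $(\log T)^{3/5}$.

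## I. Introduction

Coverage control asks where a team of robots should stand, and which locations each robot should serve, so that demand is met at low cost. In a wildfire, for instance, some robots are better at monitoring and others at suppression, and the two demands have different spatial profiles. Neither profile is known at the outset, and both change during the mission.

A robot measures demand only where it stands, so learning takes it away from its post. Precise measurements are worth this cost only when two deployments are nearly tied. When the demand drifts, the team must also decide how often to check that its deployment is still right.

For known demands, Lloyd-type methods converge to centroidal partitions in continuous domains [3] and on graphs [4]. Regret guarantees for unknown Gaussian process (GP) demands appear in [2], [5]. The closest work is that of Wei, McDonald, and Srivastava [1], who introduced the multitask problem and the regret used here. Their DSMLC algorithm follows a sampling schedule fixed in advance and has expected regret $O(T^{2/3}\log^3T)$ [1, Theorem 7]. They leave time-varying demands as a future direction.

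Zhang, Ma, and Li [6] obtain $\tilde O(\sqrt T)$ regret for a different static objective, in which robots can sample the vertices whose rewards they collect. Du et al. [7] prove sublinear regret for a static field using an additional measurement at each step. Time-varying fields are treated in [7], [8], but without regret bounds. Randomly drifting rewards have been studied for bandits [10]–[12], where the chosen action's value is observed directly. Coverage is instead a linear partial monitoring problem. For such problems the worst-case regret is of order $T^{2/3}$, up to logarithms, when ties can be resolved only by suboptimal actions [9]. Like [1], we average over the prior, which is what permits a smaller exponent.

This paper makes four contributions.

1. For demands with coherence time $\tau$ we obtain regret $O(T^{1/3}+T\tau^{-2/3})$, counting all travel and communication delays (Theorem 4). In the setting of [1] this is $O(T^{1/3})$.
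2. We obtain the same rate up to $(\log T)^{3/2}$ with no knowledge of the drift (Theorem 6).
3. We prove that the rate is optimal for every Matérn temporal kernel, on all instances that have a tie the robots cannot resolve from their posts (Theorem 9). For Gauss–Markov drift with time scale $L$, the optimal regret there is $\Theta(T^{1/3}+TL^{-2/5})$.
4. We prove that a polylogarithmic loss for unknown drift is unavoidable (Theorem 10).

Several ideas come from earlier work. Sampling longer near a tie, and the scaling behind the exponent $1/3$, go back to Chernoff's sequential test for the sign of a normal mean [13]. Periodic restarts and blockwise lower bounds are used in [14]. Tests for unknown drift, including randomly scheduled tests at many scales, were developed in [15]–[17]. Logarithmic costs of adaptation are familiar from estimation theory [18].

Sections II and III give the background and the model. Sections IV and V treat known and unknown coherence times. Section VI proves the lower bounds, and Section VII concludes.

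## II. Background

### A. Multitask Coverage on a Graph

We use the model of [1]. There are $N$ robots and $M$ tasks on a finite connected weighted graph $G=(V,E)$ with path distance $d_G$. Robot $i$ serves task $j$ at distance $d$ at cost $f_i^j(d)\ge0$, where $f_i^j$ is strictly increasing.

A *state* $z=(\eta,\mathcal P)$ consists of positions $\eta\in V^N$ and sets $P_i^j\subseteq V$ with $\bigcup_iP_i^j=V$ for each $j$. Its cost under a demand $\phi\in\mathbb R^{M|V|}$ is
$$\mathcal H(\eta,\mathcal P;\phi)=\sum_{j=1}^M\sum_{i=1}^N\sum_{v\in P_i^j}f_i^j(d_G(\eta_i,v))\,\phi^j(v).$$
The equitable partition $\mathcal V(\eta)$ gives each pair $(v,j)$ to one robot that minimizes $f_i^j(d_G(\eta_i,v))$.

### B. Probabilistic Tools

Write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$, $x^+=\max\{x,0\}$, and $[T]=\{1,\dots,T\}$. We use the following standard facts [19]–[22].

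**(F1)** A Gaussian vector $Z$ satisfies $\mathbb E\|Z\|^p\le C_p\|Z\|_{L^2}^p$ and $\mathbb P(\|Z\|>y\|Z\|_{L^2})\le2e^{-cy^2}$. A continuous Gaussian process on a compact interval has an integrable supremum norm.

**(F2)** (Sudakov–Fernique.) Let $Q$ be a centered continuous Gaussian process on $[0,1]$ with $Q(0)=0$ and $\mathbb E|Q(y)-Q(y')|^2\le a|y-y'|$. Then $\mathbb E\sup|Q|\le2\sqrt a$.

**(F3)** (Cameron–Martin.) Let $h$ have norm $a$ in the reproducing kernel Hilbert space (RKHS) of a Gaussian process $\Phi$. There is $\Xi\sim\mathcal N(0,a^2)$, jointly Gaussian with $\Phi$, such that $\mathbb EF(\Phi)=\mathbb E[F(\Phi-h)e^{\Xi-a^2/2}]$ for all measurable $F\ge0$.

**(F4)** (Bretagnolle–Huber.) For probability measures $\mathbb P,\mathbb P'$ and any event $B$, we have $\mathbb P(B)+\mathbb P'(B^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

**(F5)** The Matérn correlation $\rho_\nu$, $\nu>0$, has spectral density proportional to $(1+\omega^2)^{-\nu-1/2}$. The squared RKHS norm of a function $f$ is proportional to $\int|\hat f(\omega)|^2(1+\omega^2)^{\nu+1/2}d\omega$. Sample paths are continuous, and they are $C^1$ if $\nu>1$. As $y\downarrow0$, the quantity $1-\rho_\nu(y)$ has order $y^{2\nu}$ if $\nu<1$, order $y^2\log(1/y)$ if $\nu=1$, and order $y^2$ if $\nu>1$.

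## III. Problem Formulation

### A. Time-Varying Demand Model

**Assumption 1.** The demands $(\Phi_t)_{t\ge1}$ are jointly Gaussian and lie in a known affine subspace $\mathcal S\subseteq\mathbb R^{M|V|}$. There are $\bar\sigma,\underline\sigma>0$ and a *coherence time* $\tau\in[1,\infty]$ such that:

1. for all $t$, $\|\Phi_t\|_{L^2}\le\bar\sigma$, and $\operatorname{Var}\langle w,\Phi_t\rangle\ge\underline\sigma^2$ for each unit vector $w$ parallel to $\mathcal S$;
2. $\|\Phi_t-\Phi_s\|_{L^2}\le\bar\sigma\tau^{-1/3}$ whenever $|t-s|\le\tau$.

Neither stationarity nor a Markov property is required. Every static Gaussian prior $\mathcal N(\tilde\mu_0,\tilde\Sigma_0)$ satisfies the assumption with $\tau=\infty$ and $\mathcal S=\tilde\mu_0+\operatorname{range}\tilde\Sigma_0$. This includes the prior $\tilde\Sigma_0=\Sigma_0\otimes K$ of [1], even when $K$ is singular.

Our main drifting example is the *Matérn model* $\Phi_t=\Psi(t/L)$, where $\Psi$ is a GP on $\mathbb R$ with mean $\tilde\mu_0$ and covariance $\rho_\nu(y-y')\tilde\Sigma_0$. The case $\nu=1/2$ is Gauss–Markov drift, and $L=\infty$ is the static model. By (F5), Assumption 1 holds for large $L$, with constants independent of $L$ and with $\tau=\tau_\nu(L)$ as follows.

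| Smoothness | $\tau_\nu(L)$ | $\tau_\nu(L)^{-2/3}$ |
|---|---|---|
| $\nu<1$ | $L^{3\nu/(3\nu+1)}$ | $L^{-2\nu/(3\nu+1)}$ |
| $\nu=1$ | $L^{3/4}(\log L)^{-3/8}$ | $L^{-1/2}(\log L)^{1/4}$ |
| $\nu>1$ | $L^{3/4}$ | $L^{-1/2}$ |

### B. Motion, Sensing, and Federated Communication

In each step a robot moves along at most one edge. At time $t$, robot $i$ at vertex $v$ may observe $\Phi_t(v)+\xi_{t,i}\in\mathbb R^M$. The noises $\xi_{t,i}\sim\mathcal N(0,\sigma^2I_M)$ are independent of each other and of the demand.

Robots communicate only with a base station. The contact schedule is arbitrary but fixed, and each robot has a contact in every $u$ consecutive steps. Our lower bounds hold even when motion and communication are unrestricted.

### C. Multitask Coverage Regret

The instantaneous regret of [1, Definition 7] is
$$r(z,\phi)=\Big[\mathcal H(\eta,\mathcal P;\phi)-\min_{\eta'}\mathcal H(\eta',\mathcal P;\phi)\Big]+\Big[\mathcal H(\eta,\mathcal P;\phi)-\mathcal H(\eta,\mathcal V(\eta);\phi)\Big].\tag{1}$$
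A Gaussian demand can have negative entries, and then $r$ can be negative. We give no credit for such steps.

**Definition 1 (Expected cumulative regret).** If $z_t$ is the state at time $t$, set
$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^Tr^+(z_t,\Phi_t).$$

Every upper bound on $\operatorname{Reg}(T)$ also bounds the expected regret of [1]. Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the graph, the team, and the fixed model parameters, but never on $T$, $\tau$, or $L$.

## IV. Learning and Coverage with Known Coherence Time

This section presents the Margin-Triggered Learning and Coverage (MTLC) algorithm and bounds its regret.

### A. The MTLC Algorithm

*Stable states.* Let $\langle w_{z,i,v},\phi\rangle$ be the cost saved by moving robot $i$ to $v$ with $\mathcal P$ fixed. Let $\langle w_{z,0},\phi\rangle$ be the second bracket in (1). Then
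$$r(z,\phi)=\sum_i\max_v\langle w_{z,i,v},\phi\rangle+\langle w_{z,0},\phi\rangle.\tag{2}$$
Call $z$ *stable for $\phi$* if all these $N|V|+1$ linear forms are nonpositive at $\phi$.

The multitask centroidal equitable partitions of [1] are stable. A stable state exists for every $\phi$, including signed ones. To find one, alternately minimize $\mathcal H$ over $\eta$ and over $\mathcal P$, accepting only strict decreases. This terminates because there are finitely many states. Fix a measurable rule $z(\phi)$ that returns a stable state.

Let $\mathcal W_z$ consist of those forms of $z$ that are not constant on $\mathcal S$, scaled to unit norm, and let $\mathcal W=\bigcup_z\mathcal W_z$. With $\min\emptyset=\infty$, define the *margin* and the *gap* by
$$m(\phi)=\min_{w\in\mathcal W_{z(\phi)}}|\langle w,\phi\rangle|,\qquad g(\phi)=\min\Big\{1,\min_{w\in\mathcal W}|\langle w,\phi\rangle|\Big\}.$$
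The gap is 1-Lipschitz and satisfies $g\le m$. The algorithms evaluate only the margin.

*Surveys.* Put $q=3u+5|V|$. A *survey of order $k$ launched at time $s$* occupies steps $s+1,\dots,s+q4^k$ and has three parts.

- Robot 1 is contacted and moves to a fixed root. This takes $u+|V|$ steps.
- It tours a fixed spanning tree and takes $4^k$ samples at each vertex. This takes $(2+4^k)|V|$ steps.
- It uploads the samples, and the base station then brings the team to a state of its choice. This takes $2u+|V|$ steps.

Waiting pads each part to a fixed timetable. The estimate $\hat\Phi_{s,k}$ is the vector of sample means, projected orthogonally onto $\mathcal S$. It is a fixed affine function of $(\Phi,\xi)$. It is therefore jointly Gaussian with the demand, and it is defined whether or not the survey is run.

> **Algorithm 1 (MTLC).** Set $\ell=\lfloor\log_8\min\{T,\tau\}\rfloor$ and $\theta_k=2^{(\ell-3k)/2}$. Divide time into epochs of $8^\ell$ steps. In each epoch, for as long as time remains:
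>
> 1. *Exploration phase.* Run surveys of orders $k=0,1,\dots$, with estimates $\hat\Phi_k$. Stop at the first order $\kappa$ for which $m(\hat\Phi_\kappa)>\theta_\kappa$ or $\kappa=\ell$.
> 2. *Coverage phase.* Hold the state $z(\hat\Phi_\kappa)$.

### B. Analysis of the MTLC Algorithm

**Lemma 1 (Regret of a stable state).** Every state satisfies $r^+(z,\phi)\le C\|\phi\|$. If $\phi,\hat\phi\in\mathcal S$ and $e=\|\phi-\hat\phi\|$, then
$$r^+(z(\hat\phi),\phi)\le C\sum_{w\in\mathcal W_{z(\hat\phi)}}\langle w,\phi\rangle^+\le Ce\,\mathbf 1\{m(\hat\phi)<e,\ g(\phi)\le e\}.$$

*Proof.* The first claim follows from (2). So does the first inequality, because a form of $z(\hat\phi)$ that is constant on $\mathcal S$ is nonpositive at $\phi$. For the second inequality, $\langle w,\phi\rangle>0\ge\langle w,\hat\phi\rangle$ implies $|\langle w,\phi\rangle|+|\langle w,\hat\phi\rangle|\le e$. ∎

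**Lemma 2 (Survey accuracy).** Let $8^\ell\le\tau$ and $\delta=2^{-\ell}$. For all $s,t,k$,
$$\|\Phi_t-\Phi_s\|_{L^2}\le C\max\{\delta,\delta^4|t-s|\},\qquad\|\hat\Phi_{s,k}\|_{L^2}\le C.$$
If $k\le\ell$ and $|t-s|\le2q8^\ell$, then $\|\hat\Phi_{s,k}-\Phi_t\|_{L^2}\le C2^{-k}$. Here $C$ depends only on $M,|V|,u,\sigma,\bar\sigma$.

*Proof.* Chaining Assumption 1 over intervals of length $8^\ell$ gives $\|\Phi_t-\Phi_s\|_{L^2}\le\bar\sigma\delta\lceil\delta^3|t-s|\rceil$. Projection onto $\mathcal S$ cannot increase the distance to $\Phi_t$, so
$$\|\hat\Phi_{s,k}-\Phi_t\|_{L^2}\le\sigma\sqrt{M|V|}\,2^{-k}+\sqrt{|V|}\max_{s<t'\le s+q4^k}\|\Phi_{t'}-\Phi_t\|_{L^2}.$$
The maximum is always at most $2\bar\sigma$. Under the stated conditions it is at most $C\delta\le C2^{-k}$. ∎

The next lemma shows that estimation errors remain small on the rare event of a near tie, however they are correlated with that event.

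**Lemma 3 (Joint anti-concentration).** Let a scalar $X$ and a vector $Z$ be jointly Gaussian, with $\operatorname{Var}X=a^2>0$. For any norm $|\cdot|$, any $p\ge1$, and any measurable $F\ge0$,
$$\mathbb E\big[|Z|^pF(X)\big]\le C_p\,a^{-1}\,\mathbb E|Z|^p\int_{\mathbb R}F(x)\,dx,$$
where $C_p$ depends only on $p$.

*Proof.* Put $\chi=(X-\mathbb EX)/a$. Write $Z=Z'+\chi v$, where $v=\mathbb E[\chi Z]$ and $Z'$ is independent of $\chi$. Jensen's inequality gives $\mathbb E|Z'|^p\le\mathbb E|Z|^p$, and hence $|v|^p\,\mathbb E|\chi|^p\le2^p\mathbb E|Z|^p$. Therefore
$$\mathbb E[|Z|^p\mid\chi=y]\le C_p(1+|y|^p)\mathbb E|Z|^p.$$
The density of $X$ at the corresponding point is at most $a^{-1}e^{-y^2/2}$, and $(1+|y|^p)e^{-y^2/2}$ is bounded. ∎

A union bound over $\mathcal W$ now gives, for all $s,t$ and $x>0$,
$$\mathbb E\big[(1+\|\Phi_t\|)\mathbf 1\{g(\Phi_s)\le x\}\big]\le Cx.\tag{3}$$

**Theorem 4.** Under Assumption 1, for every $T\ge1$, MTLC satisfies
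$$\operatorname{Reg}(T)\le C\big(T^{1/3}+T\tau^{-2/3}\big).$$

*Proof.* We bound the regret of one epoch and then sum over epochs.

**Step 1 (Regret from the exploration phase).** The survey of order $k+1$ is run only if $|\langle w,\hat\Phi_k\rangle|\le\theta_k$ for some $w\in\mathcal W$. We claim that for every $t$ in the epoch,
$$\mathbb E\big[\|\Phi_t\|\mathbf 1\{|\langle w,\hat\Phi_k\rangle|\le\theta_k\}\big]\le C\theta_k.$$
By Lemma 2, the standard deviation of $\langle w,\hat\Phi_k\rangle$ is at least $c-C2^{-k}$. If $k$ exceeds a suitable constant, the claim follows from Lemma 3. For smaller $k$ it is trivial, because $\theta_k\ge2^{-k}$ is bounded below. The phase therefore costs at most
$$C+C\sum_{k<\ell}4^k\theta_k\le C2^\ell.$$

**Step 2 (Regret from the coverage phase).** Fix $t$, $k\le\ell$, and $w\in\mathcal W$. Put $X=\langle w,\Phi_t\rangle$ and $Z=\Phi_t-\hat\Phi_k$. Suppose that $\kappa=k$, $w\in\mathcal W_{z(\hat\Phi_k)}$, and $X>0$.

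If $k<\ell$, the stopping rule gives $\|Z\|\ge X+\theta_k$. If $k=\ell$, stability gives $\|Z\|\ge X$, and $\theta_\ell=2^{-\ell}$. In both cases $\|Z\|+2^{-k}\ge X+\theta_k$. By Lemmas 1–3 and (F1), the pair $(k,w)$ contributes at most
$$C\,\mathbb E\bigg[\frac{(\|Z\|+2^{-k})^8X^+}{(X^++\theta_k)^8}\bigg]\le C2^{-8k}\theta_k^{-6}=C2^k8^{-\ell}$$
to the regret at time $t$. Summing over $k$, $w$, and the $8^\ell$ steps gives $C2^\ell$.

**Step 3 (Summary).** There are at most $2T8^{-\ell}$ epochs. Hence $\operatorname{Reg}(T)\le CT4^{-\ell}\le CT\min\{T,\tau\}^{-2/3}$. ∎

## V. Learning and Coverage with Unknown Coherence Time

This section presents the Audited Learning and Coverage (ALC) algorithm, which does not use $\tau$.

### A. The ALC Algorithm

ALC begins as if the demand were static. It checks its estimate by randomly timed surveys, called *audits*, with coarse audits more frequent than fine ones. When an audit detects movement, ALC shortens its epochs. The reduction is larger when the displaced estimate had a larger margin, since that indicates faster drift.

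For $T\ge2$ set
$$\ell_0=\lceil\log_8T\rceil,\qquad\beta=C_0\sqrt{\log T},\qquad p_{\ell,k}=4^{-\ell}2^{-k-1}.$$
Here $C_0\ge2$ is a sufficiently large constant that depends only on $M,|V|,u,\sigma,\bar\sigma$.

> **Algorithm 2 (ALC).** Start at *level* $\ell=\ell_0$ and repeat the following epoch.
>
> 1. *Deadline.* Take the first multiple of $8^\ell$ strictly after the current time.
> 2. *Exploration phase.* Run surveys of orders $0,1,\dots$. Stop at the first order $\kappa$ whose estimate has margin above $5\beta2^{-\kappa}$, or at $\kappa=\ell$. Call this estimate $\hat\Phi$.
> 3. *Coverage phase.* Hold $z(\hat\Phi)$ for one *coverage step*. Then draw at most one order from $\{0,\dots,\kappa\}$, choosing $k$ with probability $p_{\ell,k}$. If $k$ is drawn, run an audit of order $k$. Repeat this item unless an alarm is raised.
> 4. *Alarm.* If an audit of order $k$ returns an estimate farther than $3\beta2^{-k}$ from $\hat\Phi$, end the epoch and set $\ell\leftarrow\max\{0,\lfloor(3\ell+\kappa-1)/4\rfloor\}$.
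>
> An epoch also ends at its deadline, except that an audit already launched is first completed and evaluated.

### B. Analysis of the ALC Algorithm

#### 1) Validity of alarms

Put $\ell_*=\min\{\ell_0,\lfloor\log_8\tau\rfloor\}$ and $\delta=2^{-\ell_*}$. Then
$$(8T)^{-1/3}\le\delta\le2\min\{T,\tau\}^{-1/3}.\tag{4}$$
Let $\mathcal E$ be the event that the following hold for all steps and launch times up to $T$, and all $k\le\ell_0$:

- **(E1)** $\|\Phi_t\|\le\beta$ and $\|\hat\Phi_{s,k}\|\le\beta$.
- **(E2)** $\|\Phi_t-\Phi_s\|\le\beta\max\{\delta,\delta^4|t-s|\}$.
- **(E3)** $\|\hat\Phi_{s,k}-\Phi_t\|\le\beta2^{-k}$ if $k\le\ell_*$ and $|t-s|\le2q8^{\ell_*}$.

There are $O(T^3)$ conditions. By Lemma 2 and (F1), $\mathbb P(\mathcal E^c)\le T^{-2}$ when $C_0$ is large. The event $\mathcal E$ depends only on $(\Phi,\xi)$, so it is independent of the algorithm's randomization.

**Lemma 5 (The level never falls too far).** On $\mathcal E$, an alarm in an epoch with level $\ell$ and stopping order $\kappa$ implies $3\ell+\kappa>4\ell_*$. Consequently every alarm strictly lowers the level, and the level is always at least $\ell_*$.

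*Proof.* The inequality is clear if $\kappa>\ell_*$, because $\ell\ge\kappa$. Otherwise let $t_0$ be the last step of the exploration phase. Let the audit have order $k\le\kappa$ and launch time $t$. By (E3), the alarm implies
$$\|\Phi_t-\Phi_{t_0}\|>\beta2^{-k}\ge\beta2^{-\kappa}\ge\beta\delta.$$
Since $t-t_0\le8^\ell$, (E2) gives $\delta^48^\ell>2^{-\kappa}$, which is the claimed inequality. The consequences follow from the update rule and $\kappa\le\ell$. ∎

#### 2) An upper bound on the expected regret

**Theorem 6.** For every $T\ge2$, every $\tau\in[1,\infty]$, and every demand satisfying Assumption 1, ALC satisfies
$$\operatorname{Reg}(T)\le C\big(T^{1/3}+T\tau^{-2/3}\big)(\log T)^{3/2}.$$

*Proof.* In Steps 1–4, all costs are expectations restricted to $\mathcal E$. All levels then lie in $[\ell_*,\ell_0]$.

**Step 1 (Surveys in regular epochs).** Call an epoch of level $\ell$ *regular* if its first step is $s+1$ for a multiple $s$ of $8^\ell$. For each $\ell$ there are at most $8^{\ell_0-\ell}$ possible values of $s$.

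A regular epoch contains a survey of order $k$, for exploration or as an audit, only if
$$g(\Phi_{s+1})\le12\beta\max\{2^{-k},\delta\}.\tag{5}$$
This is trivial for $k=0$. For $k\ge1$, the exploration survey of order $k'=\min\{k-1,\ell_*\}$ had margin at most $5\beta2^{-k'}$. Then (E3) gives $g(\Phi_{s+1})\le6\beta2^{-k'}$, which implies (5).

The exploration survey of order $k$ occupies $q4^k$ fixed steps. Given $(\Phi,\xi)$, an audit of order $k$ is launched at each of the $8^\ell$ possible times with probability at most $p_{\ell,k}$. By Lemma 1, (3), and (5), the surveys associated with $(\ell,s)$ cost at most
$$C\beta\sum_{k\le\ell}(1+8^\ell p_{\ell,k})4^k\max\{2^{-k},\delta\}\le C\beta2^\ell\sum_{k\le\ell}\max\{1,2^k\delta\}\le C\beta\ell_04^\ell\delta.$$
The last inequality uses $2^\ell\delta\ge1$. Summing over $s$ and over $\ell\ge\ell_*$ gives $C\beta\ell_0T\delta^2$.

Let $\kappa_0$ be the stopping order of the first epoch. It is a function of $(\Phi,\xi)$, defined when the first exploration phase ends by time $T$. If that phase does not end by then, there is no further cost to bound. By (3) and (5),
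$$\mathbb P(\kappa_0\ge k,\ \mathcal E)\le C\beta\max\{2^{-k},\delta\}.\tag{6}$$

**Step 2 (Surveys in the other epochs).** Let $\Lambda=\mathbb E[\mathbf 1_{\mathcal E}\sum_\ell4^\ell]$, where the sum is over the distinct levels $\ell<\ell_0$ that are visited.

Such a level is visited only after an alarm in the first epoch. By Lemma 5, this requires $2^{-\kappa_0}<\delta^48^{\ell_0}$. By the update rule, all later levels satisfy $4^\ell\le(8^{\ell_0}2^{\kappa_0})^{1/2}$. Thus (6) and (4) give
$$\Lambda\le C\beta\sqrt T\sum_{\substack{k\le\ell_0\\2^{-k}<\delta^48^{\ell_0}}}2^{k/2}(2^{-k}+\delta)\le C\beta\big(T\delta^2+T^{2/3}\delta\big)\le C\beta T\delta^2.\tag{7}$$

Given $(\Phi,\xi)$ and the past, the surveys of any epoch of level $\ell$ have expected total length at most
$$\sum_{k\le\ell}(1+8^\ell p_{\ell,k})q4^k\le C4^\ell.$$
By (E1), they cost at most $C\beta4^\ell$.

An epoch that is not regular follows either an alarm or an audit that overran a deadline. There is at most one epoch of the first kind at each visited level, so their surveys cost at most $C\beta\Lambda$. A given deadline at level $\ell$ is overrun with probability at most $\sum_{k\le\ell}q4^kp_{\ell,k}\le q2^{-\ell}$. The surveys in epochs of the second kind therefore cost at most
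$$C\beta\sum_{\ell\ge\ell_*}8^{\ell_0-\ell}2^{-\ell}4^\ell\le C\beta T\delta^2.$$

**Step 3 (Coverage steps).** Put $e_t=\|\Phi_t-\hat\Phi\|$, where $\hat\Phi$ is the estimate of the current epoch. Call a coverage step *bad* if $e_t>5\beta\max\{\delta,2^{-\kappa}\}$.

Consider a coverage step that is not bad but has positive regret. If $\kappa<\ell$, Lemma 1 gives $e_t>m(\hat\Phi)>5\beta2^{-\kappa}$. If $\kappa=\ell$, then $2^{-\kappa}\le\delta$. In either case $e_t\le5\beta\delta$. The regret of the step is thus at most $C\beta\delta\,\mathbf 1\{g(\Phi_t)\le5\beta\delta\}$. By (3), these steps cost at most $C\beta^2T\delta^2$ in total.

At a bad step of level $\ell$, let $k_t$ be the least integer with $e_t>4\beta2^{-k_t}$. Since $e_t\le2\beta$ by (E1), we have $0\le k_t\le\min\{\kappa,\ell_*\}$. By minimality,
$$e_t\le8\beta2^{-k_t}=16\beta4^\ell p_{\ell,k_t}.$$
By (E3), an audit of order $k_t$ launched at $t$ raises an alarm, after which level $\ell$ never recurs. So at most one bad step of level $\ell$ is followed by such an audit. Each bad step is followed by one with conditional probability $p_{\ell,k_t}$. Therefore, on $\mathcal E$,
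$$\mathbb E\Big[\sum_{t\text{ bad at level }\ell}e_t\ \Big|\ \Phi,\xi\Big]\le16\beta4^\ell\,\mathbb P(\text{level }\ell\text{ has a bad step}\mid\Phi,\xi).\tag{8}$$
By Lemma 1, the bad steps at levels below $\ell_0$ cost at most $C\beta\Lambda$.

**Step 4 (Bad steps in the first epoch).** Level $\ell_0$ consists of the first epoch alone. Put $x=\delta^22^{\ell_0}\ge\delta$. We show that
$$\mathbb P(\text{the first epoch has a bad step},\ \mathcal E)\le C\beta x.\tag{9}$$
By (6), the case $2^{-\kappa_0}\le x$ contributes at most $C\beta x$.

Now fix $(\Phi,\xi)\in\mathcal E$ with $\kappa_0=k$ and $2^{-k}>x$, so that $k<\ell_*$. Let $t_0$ be the last step of the first exploration phase. Define $e_t$ for all $t\le T$ using the estimate of the first epoch. Then $e_{t_0}\le\beta2^{-k}$ by (E3). Let $t_1$ be the first time in $(t_0,T]$ with $e_{t_1}>5\beta2^{-k}$. If there is no such time, no step is bad.

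Put $n=2^{-k}\delta^{-4}$. By (E2), $e_t>4\beta2^{-k}$ for all $t\in[T]$ within distance $n$ of $t_1$. In particular, the interval $B=\{t_1-n,\dots,t_1-1\}$ lies after $t_0$. Moreover, by (E3), any audit of order $k$ that the first epoch launches in $B$ raises an alarm.

It follows that the first epoch has at most $1/p_{\ell_0,k}$ coverage steps in $B$ in expectation. Each of them is followed by at most $q$ audit steps in expectation. An audit launched before $B$ occupies at most $q4^k\le q/p_{\ell_0,k}$ further steps. So the expected number of steps of $B$ that lie in the first epoch is at most $(1+2q)/p_{\ell_0,k}$.

A bad step requires all $n$ steps of $B$ to lie in the first epoch. By Markov's inequality, this has probability at most $C/(np_{\ell_0,k})\le C4^kx^2$. Averaging with (6) gives
$$\sum_{k:\,2^{-k}>x}C\beta2^{-k}4^kx^2\le C\beta x,$$
which proves (9). By (8), the bad steps of the first epoch cost at most $C\beta^24^{\ell_0}x\le C\beta^2T\delta^2$.

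**Step 5 (Summary).** By Lemma 1 and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $CT\,\mathbb P(\mathcal E^c)^{1/2}\le C$. Collecting the terms and using (7),
$$\operatorname{Reg}(T)\le C(\beta\ell_0+\beta^2)T\delta^2+C.$$
The theorem follows from (4). ∎

**Remark 1 (Comparison with DSMLC).** In the setting of [1, Theorem 7], Theorems 4 and 6 give $O(T^{1/3})$ and $O(T^{1/3}\log^{3/2}T)$. Both bounds stay below the order $T^{2/3}\log^3T$ under any drift with $\tau\ge\sqrt T$. The comparison concerns growth in $T$ on a fixed instance. Our constants depend on $\underline\sigma$ and on $|\mathcal W|$, and are not uniform over graphs.

**Remark 2 (Extensions).** Restarting with horizons $8,8^2,\dots$ removes the need to know $T$, at the cost of a constant factor. Both theorems also hold for regret against the globally optimal state at each time, provided the base station can compute a minimizer of $\mathcal H$. To see this, take the forms of $z$ to be $\mathcal H(z;\cdot)-\mathcal H(z';\cdot)$ for all states $z'$. Lemma 1 remains true, and the proofs use the regret only through that lemma.

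## VI. Lower Bounds on the Coverage Regret

### A. Blind Ties

Some instances are easy, such as a graph with one vertex. Our lower bounds apply when there is a tie that the robots cannot resolve from their posts. This is a form of the failure of local observability in partial monitoring [9].

**Definition 2 (Blind tie).** A blind tie consists of vectors $\phi^*,w,\zeta$ with $\langle w,\phi^*\rangle=0$ and $\langle w,\zeta\rangle=1$, constants $\epsilon,c_0>0$, and a partition of the states into classes $\mathcal Z_0,\mathcal Z_+,\mathcal Z_-$, such that:

1. if $\|\phi-\phi^*\|\le3\epsilon$, then $r(z,\phi)\ge c_0$ on $\mathcal Z_0$ and $r(z,\phi)\ge\pm\langle w,\phi\rangle$ on $\mathcal Z_\pm$;
2. $\zeta$ vanishes at every vertex occupied in a state of $\mathcal Z_+\cup\mathcal Z_-$.

Call a team *specialized* if the tasks can be partitioned into nonempty sets $\mathcal T_1,\dots,\mathcal T_N$ with $f_i^j(\operatorname{diam}G)<f_{i'}^j(0)$ for all $j\in\mathcal T_i$ and $i'\ne i$. A single robot is always specialized.

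**Lemma 7 (Existence of blind ties).** A specialized team has a blind tie, with $\phi^*$ strictly positive, on every graph in which the distances between distinct vertices are not all equal.

*Proof.* Take a minimum spanning tree of the complete graph on $V$ with weights $d_G$. Some tree edge $\{v_+,v_-\}$ admits a third vertex $v_0$ with $d_G(v_+,v_0)\ne d_G(v_-,v_0)$. Otherwise the transpositions along the tree edges would be isometries. They generate all permutations, so all distances would be equal.

Minimality of the tree gives $\max\{d_G(v,v_+),d_G(v,v_-)\}\ge d_G(v_+,v_-)$ for every $v$.

Put unit demand at $v_+$ and $v_-$ for the tasks in $\mathcal T_1$, and at $v_+$ alone for the other tasks. For every configuration, the equitable partition gives robot $i$ all of its own tasks and no others. Under this partition, the best positions of robot 1 are exactly $v_+$ and $v_-$, and the unique best position of every other robot is $v_+$. Let $z_\pm$ be the two resulting states, and put $\langle w,\phi\rangle=\mathcal H(z_+;\phi)-\mathcal H(z_-;\phi)$. Then $r(z_\pm,\phi)\ge\pm\langle w,\phi\rangle$ for all $\phi$.

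Add a small positive constant to all demands. Restore $\langle w,\phi\rangle=0$ by adjusting $\phi^j(v_+)$ for one $j\in\mathcal T_1$, and call the result $\phi^*$. At $\phi^*$, any other assignment of tasks makes the second bracket of (1) positive. With the equitable partition, any other configuration makes the first bracket positive. By continuity, condition 1 holds with $\mathcal Z_\pm=\{z_\pm\}$.

Finally, $w$ has a nonzero entry at $(v_0,j)$. Take $\zeta$ to be the appropriate multiple of that coordinate vector. ∎

Fix a blind tie and a policy. For a deterministic demand path $\phi=(\phi_t)$ and $J\subseteq[T]$, let $R_J(\phi)$ be the expectation of $\sum_{t\in J}r^+(z_t,\phi_t)$ under that path.

**Lemma 8 (Two-path inequality).** Let $0<\Delta\le\min\{c_0,\epsilon/(3\|\zeta\|)\}$, and let $h:[T]\to[0,1]$ have support $J$. Suppose that $\|\phi_t-\phi^*\|\le2\epsilon$ on $J$, and put $\phi'_t=\phi_t-3\Delta h(t)\zeta$. If $h(t)=1$ and $\Delta\le\langle w,\phi_t\rangle\le2\Delta$ for all $t$ in a set $I$, then
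$$R_J(\phi)+R_J(\phi')\ge\tfrac12\Delta|I|\exp\big(-C\Delta^2R_J(\phi)\big).$$
In particular, the left side is at least $c\min\{\Delta^{-2},\Delta|I|\}$.

*Proof.* The observation laws under the two paths differ only at steps $t\in J$ with $z_t\in\mathcal Z_0$. Each such step contributes at most $9N\Delta^2\|\zeta\|^2/(2\sigma^2)$ to the relative entropy. Their expected number under $\phi$ is at most $R_J(\phi)/c_0$. By the chain rule, the relative entropy between the laws of the two histories is at most $C\Delta^2R_J(\phi)$.

For $t\in I$, the regret is at least $\Delta$ under $\phi$ if $z_t\notin\mathcal Z_-$. It is at least $\Delta$ under $\phi'$ if $z_t\in\mathcal Z_-$. Apply (F4) and sum over $I$. The last claim follows by considering whether $R_J(\phi)\ge\Delta^{-2}$. ∎

Both lower bounds use the same windows. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$ and vanishes outside $(-1,2)$. For a width $W\ge1$ and $n=0,1,\dots$, put $h_n(t)=\psi(t/W-3n)$. The supports $J_n\subseteq[T]$ of these functions are disjoint. Their *cores* $I_n=[T]\cap[3nW,(3n+1)W]$ have total size at least $cT$. If $W=\infty$, there is a single window, with $h_0\equiv1$ and $J_0=I_0=[T]$.

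### B. Optimality for Matérn Drift

**Theorem 9.** Suppose that the instance has a blind tie. Consider the Matérn model with $\nu>0$ and $\tilde\Sigma_0\succ0$. There are $c,T_0,L_0>0$ such that, for all $T\ge T_0$ and $L\in[L_0,\infty]$, every policy satisfies
$$\operatorname{Reg}(T)\ge c\big(T^{1/3}+T\tau_\nu(L)^{-2/3}\big).$$
This includes policies that know the model. Hence Theorem 4 is optimal up to a constant factor.

*Proof.* Put $\tau=\tau_\nu(L)$, $\Delta=\min\{T,\tau\}^{-1/3}$, and $X_t=\langle w,\Psi(t/L)\rangle$ for real $t$. We show that $\operatorname{Reg}(T)\ge cT\Delta^2$. Here $o(1)$ refers to $L\to\infty$, uniformly in $T$.

**Step 1 (Choice of windows).** Take $W=L$ if $T\le\tau$, and $W=\Delta^{1/\nu}L$ otherwise. Every window then has diameter at most $\min\{T,3W\}=o(1)L$.

By (F5) and a change of variables, $\psi(\cdot/a)$ has RKHS norm at most $Ca^{-\nu}$ for $a\le1$. Hence the shift $3\Delta h_n\zeta$ has RKHS norm at most $C$ in both cases. This also holds for $L=\infty$, where the shift is constant in time. Fix $n$, and let $\Xi$ be given by (F3) for this shift.

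For a large constant $D\ge1$, define the event and the random set
$$\mathcal A=\{|\Xi|\le D,\ \|\Phi_s-\phi^*\|\le2\epsilon\text{ for all }s\in J_n\},$$
$$I=\{t\in I_n:\ X_t\in[\Delta,2\Delta],\ X_s>2\Delta\text{ for all }s\in I_n\text{ with }s>t+D\Delta^{-3}\}.$$
Two elements of $I$ differ by at most $D\Delta^{-3}$, so $\Delta|I|\le(D+1)\Delta^{-2}$. In Steps 2 and 3 we prove that
$$\mathbb P(t\in I,\ \mathcal A)\ge c\Delta\qquad\text{for every }t\in I_n.\tag{10}$$

**Step 2 (A local slope).** If $T\le\tau$ or $\nu<1$, then $I_n$ has diameter at most $\Delta^{-3}$. The condition on $s$ in the definition of $I$ is then void, and this step is not needed.

In the remaining cases, fix $t\in I_n$. We construct a centered variable $\Gamma$, jointly Gaussian with $\Psi$ and independent of $\Phi_t$, with standard deviation $\gamma\asymp\Delta^4$. We also show that
$$Y=\max_{s\in I_n,\ s>t+D\Delta^{-3}}\Big|\frac{X_s-X_t}{s-t}-\Gamma\Big|\quad\text{satisfies}\quad\mathbb EY\le\big(C/D+o(1)\big)\gamma,\tag{11}$$
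where an empty maximum is zero.

For $\nu>1$, take $\Gamma=L^{-1}\langle w,\Psi'(t/L)\rangle$. It is independent of $\Phi_t$ because $\rho_\nu'(0)=0$, and $\gamma\asymp L^{-1}=\Delta^4$. By the mean value theorem, $LY$ is at most the oscillation of $\langle w,\Psi'\rangle$ on an interval of length $o(1)$. Stationarity, continuity, and (F1) give (11).

For $\nu=1$, we have $W=\Delta L$. Take $\Gamma=(X_{t+W}-X_{t-W})/(2W)$. It is independent of $\Phi_t$ because $\rho_1$ is even, and (F5) gives $\gamma\asymp\sqrt{\log L}/L=\Delta^4$. For $y\in[0,1]$ put
$$Q(y)=(X_{t+yW}-X_t-yW\Gamma)/\Delta.$$
The spectral density is at most $C|\omega|^{-3}$, so rescaling the frequency gives
$$\mathbb E|Q(y)-Q(y')|^2\le C\int\big|e^{\mathrm i\omega y}-e^{\mathrm i\omega y'}-\mathrm i(y-y')\sin\omega\big|^2\frac{d\omega}{|\omega|^3}.$$
The squared modulus is at most $C|y-y'|^2\omega^4$ for $|\omega|\le1$, and at most $C|y-y'||\omega|$ for $|\omega|>1$. The integral is therefore at most $C|y-y'|$. By (F2), $\mathbb E\sup|Q|\le C$. Since $Y\le\Delta^4\sup|Q|/D$, we obtain (11).

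**Step 3 (Probability of a near tie).** The density of $\Phi_t$ is bounded below near $\phi^*$. For small $\Delta$, the event
$$\{X_t\in[\Delta,2\Delta],\ \|\Phi_t-\phi^*\|\le\epsilon,\ \Gamma\ge2\gamma\}\tag{12}$$
therefore has probability at least $c_1\Delta$, with $c_1$ independent of $D$. Here and below, the conditions on $\Gamma$ and $Y$ are omitted when Step 2 is not needed.

Let $\Omega=\max_{s\in J_n}\|\Phi_s-\Phi_t\|$. Stationarity, continuity, and (F1) give $\mathbb E\Omega=o(1)$. Each of $|\Xi|$, $\Omega$, and $Y$ is a norm of a vector that is jointly Gaussian with $X_t$. Lemma 3 with $p=1$ and Markov's inequality give
$$\mathbb P\big(X_t\in[\Delta,2\Delta]\text{ and }(|\Xi|>D\text{ or }\Omega>\epsilon\text{ or }Y>\gamma)\big)\le C\Delta\big(1/D+o(1)\big).$$
Choose $D$, and then $L_0$, so that this is at most $c_1\Delta/2$ and $D\gamma>\Delta^4$.

On the rest of the event (12), $\mathcal A$ holds. There we also have $X_s\ge X_t+\gamma(s-t)>2\Delta$ for all $s\in I_n$ with $s>t+D\Delta^{-3}$, so $t\in I$. This proves (10).

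**Step 4 (Summary).** Put $\Phi'=\Phi-3\Delta h_n\zeta$. By (F3), $\mathbb ER_{J_n}(\Phi)\ge c\,\mathbb E[R_{J_n}(\Phi')\mathbf 1_{\mathcal A}]$. Lemma 8, the bound on $|I|$, and (10) now give
$$\mathbb ER_{J_n}(\Phi)\ge c\,\mathbb E\big[(R_{J_n}(\Phi)+R_{J_n}(\Phi'))\mathbf 1_{\mathcal A}\big]\ge c\Delta\,\mathbb E[|I|\mathbf 1_{\mathcal A}]\ge c\Delta^2|I_n|.$$
Summing over the disjoint windows gives $\operatorname{Reg}(T)\ge cT\Delta^2$. ∎

### C. The Cost of an Unknown Coherence Time

**Theorem 10.** Suppose that the instance has a blind tie. Take $\mathcal S=\mathbb R^{M|V|}$ and $\bar\sigma^2>M|V|\underline\sigma^2$, and let $T$ be sufficiently large. Suppose that one policy satisfies
$$\operatorname{Reg}(T)\le A\big(T^{1/3}+T\tau^{-2/3}\big)$$
for every $\tau$ and every demand obeying Assumption 1 with these constants. Then $A\ge c(\log T)^{3/5}$.

*Proof.* It suffices to treat $1\le A\le\log T$.

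**Step 1 (A neglected scale and window).** Under the static demand $\Phi\sim\mathcal N(0,\underline\sigma^2I)$, the regret is at most $AT^{1/3}$. For powers of two $\Delta\in[T^{-1/6},T^{-1/12}]$, consider the events
$$U_\Delta=\{\|\Phi-\phi^*\|\le\epsilon,\ \Delta\le\langle w,\Phi\rangle<2\Delta\}.$$
They are disjoint, there are at least $c\log T$ of them, and $\mathbb P(U_\Delta)\ge c\Delta$. So for one such $\Delta$,
$$\mathbb E[R_{[T]}(\Phi)\mid U_\Delta]\le\frac{CAT^{1/3}}{\Delta\log T}.$$
Put $b=T^{2/3}(\log T)/A$ and $W=b/\Delta=o(T)$. At least $cT/W$ windows have cores of size at least $W/2$. One of them, say $J_n$, therefore satisfies $\mathbb E[R_{J_n}(\Phi)\mid U_\Delta]\le C\Delta^{-2}$.

**Step 2 (A hidden excursion).** Let $\Phi'_t=\Phi-3\Delta h_n(t)\zeta$. Lemma 8 with $I=I_n$ and Jensen's inequality give
$$\mathbb E[R_{J_n}(\Phi)+R_{J_n}(\Phi')\mid U_\Delta]\ge c\Delta W=cb.$$
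Since $\Delta^{-2}\le T^{1/3}=o(b)$, the regret under $\Phi'$ is at least $c\Delta b$.

The increments of $\Phi'$ have norm at most $C\Delta|t-s|/W$. For large $T$, it therefore satisfies Assumption 1 with $\tau^{4/3}=cW/\Delta=cb/\Delta^2$. The assumed guarantee yields
$$c\Delta b\le AT^{1/3}+CAT\Delta b^{-1/2}.$$
The first term on the right is negligible, because $\Delta b\ge T^{1/2}$. Thus $b^{3/2}\le CAT$, which is $(\log T)^{3/2}\le CA^{5/2}$. ∎

## VII. Conclusions and Future Directions

We bounded the multitask coverage regret by $O(T^{1/3}+T\tau^{-2/3})$ for Gaussian demands with coherence time $\tau$. This lowers the static rate of [1] and extends it to drifting demands. On instances with a blind tie, the rate is optimal for every Matérn temporal kernel. When the drift is unknown, a polylogarithmic factor is both sufficient and necessary.

Three questions remain open. The exponent of the logarithm for unknown drift lies between $3/5$ and $3/2$, and we have not determined it. Instances without a blind tie may admit smaller regret under drift. Finally, the best dependence of the constants on the graph and the team is unknown.
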